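# Q-Superlinear Convergence for Optimization with Nonlinear Complementarity Constraints under a Polyak–Łojasiewicz Inequality, without Linear Independence or Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a projection algorithm for mathematical programs with nonlinear complementarity constraints whose data have locally Lipschitz gradients. It uses first derivatives only, at no more than $2N+4$ points per iteration in dimension $N$. If the iterates and the automatically adjusted penalty parameter are bounded, every accumulation point is B-stationary. Suppose in addition that, at one accumulation point, the gradients are directionally differentiable and a Polyak–Łojasiewicz inequality holds. Then the whole sequence converges Q-superlinearly. The limit may be biactive and nonisolated, strict complementarity may fail, and the active gradients may be dependent and of nonconstant rank. Quadratic growth, with constraint violation taken into account, may replace the inequality, and together with Lipschitz Hessians it gives Q-quadratic convergence. For Lipschitz gradients with no further regularity, no deterministic method based on local information can guarantee a superlinear rate.

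## Keywords

Mathematical Programs with Complementarity Constraints, Projected Gradient, Degenerate Solutions, Global Convergence, Superlinear Convergence

## 1. Introduction

Complementarity constraints appear when a decision has to anticipate an equilibrium, as in bilevel programming and network design [1]. We study the mathematical program with complementarity constraints (MPCC)

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\qquad 0\le G(z)\perp H(z)\ge0,\tag{1.1}$$

where $z\in\mathbb R^N$, $g(z)\in\mathbb R^p$ and $G(z),H(z)\in\mathbb R^m$.

Zhang, Sun, Zhu and Fang [2] treat the case $z=(x,y)$, $H(z)=y$ by smoothing and conjugate projection gradient steps. They obtain global convergence and a Q-superlinear rate [2, Theorem 4.2]. Besides bounded iterates, they assume $C^2$ data, linear independence, absence of biactive pairs at the limit, second-order sufficiency and strict complementarity. They also assume that their quasi-Newton matrices converge and satisfy a Dennis–Moré condition.

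Other methods remove some of these hypotheses. Biactive pairs are allowed in [3]–[6], under linear independence (MPCC-LICQ) or uniqueness of multipliers, together with a second-order condition. The recent local analysis of Nurkanović [6] needs no strict complementarity, and its subproblems are quadratic programs with complementarity constraints. The method of [7] assumes an error bound for a primal-dual system. All these rate results use second derivatives. Global convergence to B-stationary points is studied in [8], [9].

In nonlinear programming, dependent constraints are handled under second-order sufficiency in [10], [11], and under quadratic growth and the Mangasarian–Fromovitz condition in [12]. Superlinear convergence to nonisolated solutions is known for unconstrained and regularized problems [13], [14]. For data that are only $C^{1,1}$, the usual hypothesis is semismoothness of the gradients [15]; see also [16].

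We show that these kinds of degeneracy can all be present together. The standing assumptions are locally Lipschitz gradients, bounded iterates and a bounded penalty parameter. The last follows from the first two if no accumulation point is an infeasible stationary point and each branch of the feasible set has a local error bound (Theorem 3.2). Under the standing assumptions we prove the following.

- Every accumulation point is B-stationary (Theorem 3.1).
- If at one accumulation point the gradients are directionally differentiable and a Polyak–Łojasiewicz inequality holds, the whole sequence converges Q-superlinearly (Theorem 4.1).
- Under the quadratic growth condition (4.3), the inequality need not be assumed, and the rate is Q-quadratic when the Hessians exist and are Lipschitz.

The hypotheses of [2] at the limit point imply ours. To our knowledge, the second statement is new even for $C^\infty$ data. The price is up to $2N+4$ gradient evaluations in an iteration, comparable to the cost of a finite-difference Hessian.

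The method rests on the trapezoidal rule. If a function $\phi$ has a directionally differentiable gradient at a critical point $z^*$, then

$$\phi(u)+\tfrac12\nabla\phi(u)^T(z^*-u)=\phi(z^*)+o(\|u-z^*\|^2).$$

Subtracting two such relations gives an approximate linear equation for $z^*$. We apply this simultaneously to the Lagrangian and to all dependencies among the active constraints.

Several ingredients come from earlier work. Jacobson and Oksman [17] used the identity in unconstrained minimization. Repeated projection onto accumulated linear equations is due, for sharp semismooth problems, to Charisopoulos and Davis [18]. Singular value decompositions are used for dependent constraints in [11], and our threshold follows [19]. The penalty model and second-order correction are classical [20], the sampling of branches resembles [21], and the return to the starting point follows [22].

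We work with an exact penalty function. Put $r=(g,G,H):\mathbb R^N\to\mathbb R^q$, where $q=p+2m$. A *branch* is a set $\sigma\subseteq\{1,\dots,m\}$, with the polyhedral cone

$$K_\sigma=\{(w,a,b):\ w\le0,\ a\ge0,\ b\ge0,\ a_j=0\ (j\in\sigma),\ b_j=0\ (j\notin\sigma)\}.$$

Let $D_\sigma$ be the $\ell_1$-distance to $K_\sigma$, and define

$$v_\sigma(z)=D_\sigma(r(z)),\qquad v(z)=\min_\sigma v_\sigma(z),\qquad\theta_c(z)=f(z)+c\,v(z).\tag{1.2}$$

The minimum is computed pair by pair. We write $\sigma(z)$ for a minimizing branch, with a fixed rule for ties.

## 2. Preliminaries and Algorithm

Norms are Euclidean or spectral unless marked otherwise. We write $r'$ for the Jacobian and $K_\sigma^\circ$ for the polar cone, and set

$$X_\sigma=\{z:v_\sigma(z)=0\},\qquad X_0=\bigcup_\sigma X_\sigma,\qquad I(z)=\{i:r_i(z)=0\},$$

$$L(z,\lambda)=f(z)+\lambda^Tr(z),\qquad\bar N=N+2.$$

The following is assumed throughout.

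**H 2.1.** The functions $f$ and $r_i$ are differentiable, with locally Lipschitz gradients.

**Definition 2.1.** A point $z^*\in X_0$ is *B-stationary* if $\nabla f(z^*)^Td\ge0$ whenever $z^*\in X_\sigma$ and $r(z^*)+r'(z^*)d\in K_\sigma$.

By linear programming duality, this means that $z^*$ is a K-T point of every branch containing it. In particular, $\nabla f(z^*)$ lies in the span of the active gradients. Under MPCC-LICQ the notion coincides with strong stationarity [23].

**Definition 2.2.** The branch $\sigma$ *has an error bound* at $\bar z\in X_\sigma$ if, for some $\kappa>0$,

$$\operatorname{dist}(z,X_\sigma)\le\kappa\,v_\sigma(z)\quad\text{for all $z$ near }\bar z.\tag{2.1}$$

This holds if the branch satisfies the Mangasarian–Fromovitz condition [24], and so under MPCC-LICQ. It also holds if $r$ is affine [25].

For parameters $c,\rho\ge1$, consider the model

$$M_\sigma(z,d)=f(z)+\nabla f(z)^Td+c\,D_\sigma(r(z)+r'(z)d)+\tfrac{c\rho}2\|d\|^2.$$

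Its unique minimizer $d$ is found from a convex quadratic program. If

$$\theta_c(z+d)\le M_\sigma(z,d),\tag{2.2}$$

we call $z+d$ the *trial point* at $z$ for $\sigma$. Otherwise we double $\rho$ and recompute $d$. The parameter $\rho$ is never decreased. For $\sigma=\sigma(z)$ we write

$$b(z)=z+d,\qquad\delta(z)=\theta_c(z)-M_\sigma(z,d).$$

**Lemma 2.1.** *For each bounded set of points $z$ there is $L_0$, independent of $c$ and $\sigma$, such that (2.2) holds whenever $\rho\ge L_0$. Moreover,*

$$\tfrac12\|b(z)-z\|^2\le\delta(z)\le\theta_c(z)-\theta_c(b(z)).\tag{2.3}$$

*Proof.* Strong convexity gives $M_\sigma(z,d)\le M_\sigma(z,0)-\frac{c\rho}2\|d\|^2$. Together with (2.2), this proves (2.3). We also have

$$M_\sigma(z,d)\ge M_\sigma(z,0)-\big(\|\nabla f(z)\|+c\sqrt q\,\|r'(z)\|\big)\|d\|+\tfrac{c\rho}2\|d\|^2.$$

Hence $\|d\|\le\|\nabla f(z)\|+\sqrt q\,\|r'(z)\|$, and $z$ and $z+d$ lie in a fixed ball. Let $L_0$ be the sum of the Lipschitz constants of all gradients on that ball. Then

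$$\theta_c(z+d)\le f(z+d)+c\,v_\sigma(z+d)\le M_\sigma(z,d)+\tfrac c2(L_0-\rho)\|d\|^2.\qquad\square$$

For a matrix $R$, let $R^\tau$ be the pseudoinverse of the matrix obtained by replacing all singular values of $R$ not exceeding $\tau$ by zero. Then $\mathrm{Id}-R^\tau R$ is an orthogonal projector, and it annihilates the range of $R^\tau$.

The first algorithm produces the fast step. Its parameter $\alpha\in(0,1]$ is carried over from one call to the next.

*Algorithm A* (input: a point $z$ and a radius $\Delta>0$).

Step 1. Set $\tau=\sqrt\Delta$. Let $E$ be the diagonal matrix with $E_{ii}=1$ if $|r_i(z)|\le\tau$ and $E_{ii}=0$ otherwise. Put $F=(f,Er)$. For any point $u$, define

$$R_u=Er'(u),\qquad P_u=\mathrm{Id}-R_u^\tau R_u,\qquad\tilde u=u-R_u^\tau Er(u),$$

and define the linear map $B_u$ on $\mathbb R\times\mathbb R^q$ by

$$B_u(y_0,y)=(y_0,y)-F'(u)R_u^\tau y.$$

Set $P=P_z$, $W=B_zF$, $\mathcal A_0=\tilde z+\operatorname{range}P$ and $j=0$.

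Step 2. Let $u_j$ be the projection of $z$ onto $\mathcal A_j$. If $\|u_j-z\|>(\bar N+1)\Delta$, go to Step 4. Otherwise record $\tilde u_j$ as a *candidate*.

Step 3. Choose a component $\phi$ of $W$ that maximizes $\|P\nabla\phi(u_j)\|$. Put $\pi_j=P\nabla\phi(u_j)$, $u_j'=u_j-\alpha\pi_j$ and

$$\ell_j(x)=\phi(u_j)+\tfrac12\nabla\phi(u_j)^T(x-u_j)-\phi(u_j')-\tfrac12\nabla\phi(u_j')^T(x-u_j').\tag{2.4}$$

If $\ell_j(u_j)<\frac\alpha4\|\pi_j\|^2$, halve $\alpha$ and go to Step 4. If $\ell_j$ is constant on $\mathcal A_j$, go to Step 4. Otherwise set $\mathcal A_{j+1}=\{x\in\mathcal A_j:\ell_j(x)=0\}$, increase $j$ by one, and return to Step 2.

Step 4. Choose $i\in\{1,\dots,\bar N\}$ such that no candidate has its distance from $z$ in $(i\Delta,(i+1)\Delta]$. Among the candidates within distance $i\Delta$ of $z$, return one with the least value of $\theta_c$. If there is none, return $z$.

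Each return to Step 2 lowers the dimension of $\mathcal A_j$. There are thus at most $N+1$ candidates, and the index in Step 4 exists.

*Algorithm B.*

Step 0. Choose $z^1\in\mathbb R^N$, $c,\rho\ge1$, $\alpha\in(0,1]$ and $\bar\Delta>0$. Set $\nu=1$, $k=1$ and $z^{\rm rec}=z^1$. Let $\sigma_1,\sigma_2,\dots$ repeat a fixed list of the $2^m$ branches. Every trial point computed below replaces $z^{\rm rec}$ if it has a smaller value of $\theta_c$.

Step 1. Compute $b(z^k)$, $\delta_k=\delta(z^k)$, and the trial point at $z^k$ for $\sigma_k$.

Step 2. If $\delta_k<v(z^k)$, double $c$, let $z^{k+1}$ be whichever of $z^k,z^1$ has the smaller new value of $\theta_c$, and go to Step 6.

Step 3 (*jump*). If $2^m$ divides $k$ and $\theta_c(z^{\rm rec})<\theta_c(z^k)-\sqrt{\delta_k}$, set $z^{k+1}=z^{\rm rec}$ and go to Step 6.

Step 4. Put $\Delta_k=\nu\sqrt{\delta_k}$. If $\Delta_k=0$ or $\Delta_k>\bar\Delta$, set $z^{k+1}=b(z^k)$ and go to Step 6.

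Step 5 (*attempt*). Let $u$ be the output of Algorithm A for $(z^k,\Delta_k)$, and compute $b(u)$ and $\delta(u)$. The attempt is a *success* if

$$\theta_c(u)\le\theta_c(z^k)-\tfrac12\delta_k\qquad\text{and}\qquad\delta(u)\le\delta_k/(4\bar N)^2.\tag{2.5}$$

In that case set $z^{k+1}=u$ and $\bar\Delta=\Delta_k/(4\bar N)$. Otherwise it is a *failure*: set $z^{k+1}=b(z^k)$ and $\bar\Delta=\sqrt{\delta_k}/(4\bar N)$, and increase $\nu$ by one.

Step 6. Increase $k$ by one and return to Step 1.

An iteration evaluates gradients at no more than $2N+4$ points. Apart from doublings of $\rho$, it solves at most three convex quadratic programs. The remaining work is linear algebra.

**Lemma 2.2.** *Algorithm B is well defined. The radius of each attempt is at most $1/(4\bar N)$ times that of the preceding attempt, and the successful steps have finite total length. After an attempt at iteration $k$, the later successful steps have total length at most $\Delta_k/3$. If the attempt is a failure, this length is at most $\sqrt{\delta_k}/3$.*

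*Proof.* All inner loops are finite, by Lemma 2.1 and the dimension count above. Each attempt resets $\bar\Delta$ to at most $\Delta_k/(4\bar N)$, and a successful step has length at most $\bar N\Delta_k$. Summing a geometric series, the successful steps still to come have total length at most $\frac43\bar N\bar\Delta$, for the current value of $\bar\Delta$. $\square$

## 3. Global Convergence

In the rest of the analysis of Algorithm B we assume the following.

**H 3.1.** The sequence $\{z^k\}$ is bounded.

The points $u$ in Step 5 are then bounded too, so Lemma 2.1 shows that $\rho$ is eventually constant. We first study runs with the following property, and then give conditions that guarantee it.

**H 3.2.** The parameter $c$ is doubled only finitely often.

Under H 3.2 we discard the iterations before $c$ and $\rho$ reach their final values.

**Lemma 3.1.** *Under H 3.2, we have $v(z^k)\le\delta_k\to0$, and $\theta_c(z^k)$ decreases to a limit $\theta^*$. Every accumulation point $z^*$ is feasible and has $f(z^*)=\theta^*$. Moreover, $\theta_c\ge\theta^*$ at $z^{\rm rec}$ and at every trial point.*

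*Proof.* Step 2 no longer applies, so $v(z^k)\le\delta_k$. Each iteration lowers $\theta_c$ by at least $\min\{\delta_k/2,\sqrt{\delta_k}\}$. With H 3.1, this gives the first two assertions.

The value $\theta_c(z^{\rm rec})$ never increases and is at most the value at any trial point already computed. Suppose that it falls below $\theta^*$. Since $\delta_k\to0$, a jump occurs at some later multiple $k$ of $2^m$. Then $\theta_c(z^{k+1})<\theta^*$, which is impossible. $\square$

**Theorem 3.1.** *Under H 2.1, H 3.1 and H 3.2, every accumulation point of $\{z^k\}$ is B-stationary.*

*Proof.* Let $z^*\in X_\sigma$ be an accumulation point. By (2.3) and Lemmas 2.2 and 3.1, the lengths of the steps other than jumps tend to zero. Within a block of indices $t2^m+1,\dots,(t+1)2^m$, consecutive iterates are not separated by a jump, and every branch occurs. Hence some subsequence satisfies both $z^k\to z^*$ and $\sigma_k=\sigma$.

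Along it, Lemma 3.1 and (2.2) give $f(z^*)\le M_\sigma(z^k,d)$ for every $d$. Therefore $f(z^*)\le M_\sigma(z^*,d)$ for every $d$. If $r(z^*)+r'(z^*)d\in K_\sigma$, then the same inclusion holds for $td$ with $0<t\le1$. Letting $t\downarrow0$ yields $\nabla f(z^*)^Td\ge0$. $\square$

**Theorem 3.2.** *Suppose that H 2.1 and H 3.1 hold and H 3.2 fails. Then there are an accumulation point $\bar z$ and a branch $\sigma$ with $v_\sigma(\bar z)=v(\bar z)$ such that one of the following holds.*

(1) *The point $\bar z$ is an infeasible stationary point: $v(\bar z)>0$, and $d=0$ minimizes $D_\sigma(r(\bar z)+r'(\bar z)d)$.*

(2) *We have $\bar z\in X_\sigma$, and $\sigma$ has no error bound at $\bar z$.*

*Case* (1) *cannot occur if $z^1$ is feasible.*

*Proof.* Let $c_k\to\infty$ be the parameter at the start of iteration $k$. Take a subsequence along which Step 2 applies, $z^k\to\bar z$ and $\sigma(z^k)=\sigma$. Write $v_k=v(z^k)$. Along this subsequence,

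$$\theta_{c_k}(z^k)-M_\sigma(z^k,d)\le\delta_k<v_k\quad\text{for every }d.\tag{3.1}$$

If $v(\bar z)>0$, divide by $c_k$ and pass to the limit to get

$$v(\bar z)\le D_\sigma(r(\bar z)+r'(\bar z)d)+\tfrac\rho2\|d\|^2\quad\text{for every }d.$$

Convexity then gives (1).

Now suppose that $v(\bar z)=0$ and that (2.1) holds. Let $z^k+d$ be a point of $X_\sigma$ nearest to $z^k$. Then $\|d\|\le\kappa v_k$ and $D_\sigma(r(z^k)+r'(z^k)d)=O(v_k^2)$. The left side of (3.1) is therefore at least $c_kv_k-O(v_k)-c_kO(v_k^2)$. For large $k$ this is at least $v_k$, a contradiction.

Finally, the algorithm maintains $\theta_{c_k}(z^k)\le\theta_{c_k}(z^1)$. If $z^1$ is feasible, then $v_k\le(f(z^1)-f(z^k))/c_k\to0$. $\square$

## 4. Superlinear Convergence

Assume H 3.2 and let $z^*$ be an accumulation point. Put $f^*=f(z^*)$. Let $E_*$ be the diagonal matrix that selects the indices in $I(z^*)$, and let $F_*=(f,E_*r)$. The error of the trapezoidal rule is measured by

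$$\omega(t)=\sup_{0<\|u-z^*\|\le t}\frac{\big\|F_*(u)-F_*(z^*)-\frac12\big(F_*'(u)+F_*'(z^*)\big)(u-z^*)\big\|}{\|u-z^*\|^2}.\tag{4.1}$$

**H 4.1.** We have $\omega(t)\to0$ as $t\downarrow0$.

For the second assumption, define the residual

$$\mathcal R_\sigma(z,\lambda)=\|\nabla_zL(z,\lambda)\|^2+|\lambda^Tr(z)|+v_\sigma(z).$$

Call $(\sigma,\lambda)$ *admissible* if $z^*\in X_\sigma$, $\lambda\in K_\sigma^\circ$ and $\lambda_i=0$ for $i\notin I(z^*)$.

**H 4.2.** For every $\bar c>0$ there are a constant $C$ and a neighborhood of $z^*$ on which

$$f(z)-f^*\le C\,\mathcal R_\sigma(z,\lambda)\tag{4.2}$$

for all admissible $(\sigma,\lambda)$ with $\|\lambda\|_\infty\le\bar c$.

Without constraints, (4.2) is the Polyak–Łojasiewicz inequality [26]. It does not require $z^*$ to be isolated, or even to be a local minimizer. We also consider the quadratic growth condition

$$\max\{f(z)-f^*,\,v(z)\}\ge\gamma\|z-z^*\|^2\quad\text{near }z^*,\text{ for some }\gamma>0.\tag{4.3}$$

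**Proposition 4.1.**

(1) *If $F_*'$ is directionally differentiable at $z^*$, then H 4.1 holds. If $F_*$ has Lipschitz second derivatives near $z^*$, then $\omega(t)=O(t)$.*

(2) *Suppose that $f(z)-f^*\ge\gamma_0\|z-z^*\|^2$ for $z\in X_0$ near $z^*$, with $\gamma_0>0$, and that every branch through $z^*$ has an error bound there. Then (4.3) holds.*

(3) *H 4.1 and (4.3) imply H 4.2.*

(4) *H 4.2 follows if, with the same quantifiers, the squared distance from $z$ to $\{x\in X_\sigma:f(x)\le f^*\}$ is at most $C\mathcal R_\sigma(z,\lambda)$.*

*Proof.* Write $e=z-z^*$.

(1) A Lipschitz, directionally differentiable map has a uniform first-order expansion [27]. Thus $F_*'(z)=F_*'(z^*)+Q(e)+o(\|e\|)$, with $Q$ positively homogeneous. Integration along the segment gives

$$F_*(z)-F_*(z^*)=F_*'(z^*)e+\tfrac12Q(e)e+o(\|e\|^2).$$

Comparing the two expansions gives H 4.1. With Lipschitz second derivatives, the remainders are $O(\|e\|^2)$ and $O(\|e\|^3)$.

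(2) Near $z^*$ the branch $\sigma(z)$ contains $z^*$, so some $\bar z\in X_0$ has $\|z-\bar z\|\le\kappa v(z)$. If $v(z)\le\gamma\|e\|^2$ and $e$ is small, then $\|\bar z-z^*\|\ge\|e\|/2$. Hence $f(z)-f^*\ge(\gamma_0/4-C\gamma)\|e\|^2$, with $C$ independent of $\gamma$. It suffices to choose $\gamma$ small.

(3) Let $V=\max\{f(z)-f^*,v_\sigma(z)\}$, so that $\|e\|^2\le V/\gamma$. Hoffman's lemma [25] bounds the distance to a nonempty polyhedron by a multiple of the violation of its constraints. Apply it to the cone

$$\mathcal C=\{d:\nabla f(z^*)^Td\le0,\ E_*r'(z^*)d\in K_\sigma\}.$$

We obtain $e=e_0+e_1$ with $e_0\in\mathcal C$ and $\|e_1\|=O(V+\|e\|^2)=O(V)$. Admissibility gives $\nabla_zL(z^*,\lambda)^Te_0\le0$. With $a=\|\nabla_zL(z,\lambda)\|$, it follows that

$$\nabla_zL(z^*,\lambda)^Te\le C(a+\|e\|)V.$$

Since $L(z^*,\lambda)=f^*$, (4.1) now yields

$$f(z)-f^*\le|\lambda^Tr(z)|+Ca\sqrt V+C\big(\|e\|+\omega(\|e\|)\big)V.$$

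If $V=v_\sigma(z)$, then (4.2) is immediate. Otherwise the left side equals $V$. Near $z^*$ the last term is at most $V/4$, and $Ca\sqrt V\le C^2a^2+V/4$. This proves (4.2).

(4) Let $\bar z$ be a nearest point of the stated set. Then $L(\bar z,\lambda)\le f^*$, and

$$L(z,\lambda)-L(\bar z,\lambda)\le\|\nabla_zL(z,\lambda)\|\,\|z-\bar z\|+O(\|z-\bar z\|^2)=O(\mathcal R_\sigma(z,\lambda)).$$

Since $f(z)\le L(z,\lambda)+|\lambda^Tr(z)|$, (4.2) follows. $\square$

**Example 4.1.** Minimize $t$ subject to $\pm x_1x_2-t\le0$. The solution set consists of two crossing lines, and the rank of the active gradients drops at their intersection $z^*=0$. Nevertheless H 4.2 holds there, as three cases show.

- If $\min\lambda_i\ge\frac18$, then $t/4\le|\lambda^Tr|+\bar c\,v$.
- If $\lambda_1+\lambda_2\le\frac12$, then $\mathcal R\ge\frac14$.
- Otherwise $|\lambda_1-\lambda_2|\ge\frac14$, so $\|x\|^2\le16\mathcal R$, and $(\lambda_1+\lambda_2)t=(\lambda_1-\lambda_2)x_1x_2-\lambda^Tr=O(\mathcal R)$.

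In Lemmas 4.1–4.5 we assume H 4.1 and H 4.2. The notation $a\lesssim b$ means $a\le Cb$ for all large $k$, with $C$ independent of $k$. Put $\varepsilon_k=\theta_c(z^k)-f^*$, and let $S_k$ be the total length of the successful steps at iterations $k,k+1,\dots$.

**Lemma 4.1.** *The whole sequence converges to $z^*$, only finitely many jumps occur, and*

$$\delta_k\le\varepsilon_k\lesssim\delta_k,\qquad\|z^k-z^*\|\lesssim\sqrt{\delta_k}+S_k.\tag{4.4}$$

*Proof.* The inequality $\delta_k\le\varepsilon_k$ follows from (2.3) and Lemma 3.1.

Let $k$ be large and let $z=z^k$ lie in a small ball $U$ about $z^*$. Then $\sigma=\sigma(z)$ satisfies $z^*\in X_\sigma$. Put $d=b(z)-z$ and $w=r(z)+r'(z)d$. Optimality of $d$ gives a vector $\lambda\in c\,\partial D_\sigma(w)$ with $\nabla_zL(z,\lambda)=-c\rho d$.

Since $D_\sigma$ is sublinear, we have $\lambda^Tw=cD_\sigma(w)$ and $\lambda^Tx\le cD_\sigma(x)$ for all $x$. In particular, $\lambda\in K_\sigma^\circ$ and $\|\lambda\|_\infty\le c$. The function $D_\sigma$ is a sum of functions of one coordinate, and for $i\notin I(z^*)$ the $i$th summand vanishes near $r_i(z^*)$. As $d$ is small, $\lambda_i=0$ for these $i$. Thus $(\sigma,\lambda)$ is admissible. Substitution into the definition of $\delta_k$ gives

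$$\delta_k=\big(c\,v(z)-\lambda^Tr(z)\big)+\frac1{2c\rho}\|\nabla_zL(z,\lambda)\|^2.$$

Both terms are nonnegative, and $v(z)\le\delta_k$. Hence $\mathcal R_\sigma(z,\lambda)=O(\delta_k)$, and H 4.2 yields $\varepsilon_k\le C_1\delta_k$ for some $C_1\ge1$.

For large $k$ with $z^k\in U$, we therefore have $\varepsilon_k\le\sqrt{\delta_k}$. Lemma 3.1 then excludes a jump, and

$$\varepsilon_{k+1}\le\varepsilon_k-\tfrac12\delta_k\le\Big(1-\frac1{2C_1}\Big)\varepsilon_k.$$

The step is either successful or has length at most $\sqrt{2\varepsilon_k}$. Thus the path from $z^k$, up to any first exit from $U$, has length at most $C\sqrt{\varepsilon_k}+S_k$. This bound tends to zero. Starting from a sufficiently late iterate close to $z^*$, the path therefore never leaves $U$ and has finite length. All assertions follow. $\square$

The next three lemmas concern attempts with large index $k$. We use the notation of Algorithm A, with $z=z^k$, $\Delta=\Delta_k$ and $s=\|z-z^*\|$. At an attempt $\delta_k>0$, so $s>0$. Lemmas 2.2 and 4.1 give $s\lesssim\Delta\to0$, and hence $s=o(\tau)$. Let $R_*=E_*r'(z^*)$, and let $P_*$ be the orthogonal projector onto $\ker R_*$.

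**Lemma 4.2.** *At all sufficiently late attempts, $E=E_*$. For points $u$ within any fixed multiple of $s$ from $z^*$, the matrices $R_u^\tau$ and $B_u$ are bounded, and*

$$\|P_u-P_*\|+\|F'(u)P_u\|+\|B_uF'(z^*)\|\lesssim\|u-z^*\|.\tag{4.5}$$

*The parameter $\alpha$ is halved only finitely often.*

*Proof.* Constraints active at $z^*$ are $O(s)=o(\tau)$ at $z$. The others stay away from zero, while $\tau\to0$. Thus $E=E_*$ and $F=F_*$.

Singular values are 1-Lipschitz functions of the matrix. Hence the largest $\operatorname{rank}R_*$ singular values of $R_u$ stay away from zero, and the others are $O(\|u-z^*\|)=o(\tau)$. So $R_u^\tau$ and $B_u$ are bounded, and $\|R_uP_u\|\lesssim\|u-z^*\|$. With $R_*^+$ the pseudoinverse,

$$P_u-P_*=R_*^+R_*P_u-(R_u^\tau R_uP_*)^T.$$

Both $R_*P_u$ and $R_uP_*$ are $O(\|u-z^*\|)$, which bounds the first term of (4.5). Theorem 3.1 gives $F'(z^*)P_*=0$, so the second term obeys the same bound. The third does too, because $B_uF'(u)=F'(u)P_u$.

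Since $B_z$ is bounded, all points $u_j,u_j'$ in Step 3 lie in a fixed ball. On it, the components of $W$ have gradients with a common Lipschitz constant $L_1$. Then

$$\ell_j(u_j)=\phi(u_j)-\phi(u_j')-\tfrac\alpha2\nabla\phi(u_j')^T\pi_j\ge\alpha\big(\tfrac12-L_1\alpha\big)\|\pi_j\|^2.$$

Thus $\alpha$ is not halved once $L_1\alpha\le\frac14$. $\square$

From now on $\alpha$ has its final value. By (4.5), $\|W'(u)\|\lesssim s$ when $\|u-z^*\|\le3s$. We may therefore fix $C_*\ge3$ such that $\|u_j-z^*\|\le3s$ implies $\|u_j'-z^*\|\le C_*s$. Let $z^\circ$ be the projection of $z^*$ onto $\mathcal A_0$, and put

$$\eta=s+\omega(C_*s),\qquad t(u)=\|u-z^\circ\|+s^2.$$

**Lemma 4.3.** *We have $\|z^\circ-z^*\|\lesssim s^2$. There is a vector $w^\circ$ such that, for all $u\in\mathcal A_0$ with $\|u-z^*\|\le C_*s$,*

$$\|W'(u)P\|\lesssim t(u),\tag{4.6}$$

$$\big\|W(u)+\tfrac12W'(u)(z^\circ-u)-w^\circ\big\|\lesssim\eta s\,t(u),\tag{4.7}$$

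$$\|\tilde u-u\|\lesssim s^2,\qquad|f(\tilde u)-f^*|+v(\tilde u)\lesssim\big(\|W'(u)P\|+\eta s\big)\,t(u).\tag{4.8}$$

*Proof.* Put $h=z^\circ-z^*$. Since $Er(z^*)=0$,

$$-h=(\mathrm{Id}-P)(z^*-\tilde z)=R_z^\tau\big(Er(z)+R_z(z^*-z)\big)=O(s^2).$$

Write $t=t(u)$. Then

$$u-z^*=P(u-z^\circ)+h,\qquad\|u-z^*\|\lesssim t\lesssim s.\tag{4.9}$$

For $x=z$ and for $x=u$, (4.5) gives

$$B_xF'(z^*)P=B_xF'(z^*)(P-P_*)=O(s^2).\tag{4.10}$$

Together with $W'(u)-W'(z^*)=O(t)$, the case $x=z$ proves (4.6).

By (4.1),

$$W(u)-W(z^*)=\tfrac12\big(W'(u)+W'(z^*)\big)(u-z^*)+O(\eta t^2).$$

Insert (4.9), and use (4.10) and $W'(u)h=W'(z^*)h+O(s^2t)$. This proves (4.7) with $w^\circ=W(z^*)+W'(z^*)h$.

Next, $R_*P=O(s)$ and (4.9) imply $Er(u)=O(s^2)$, and hence $\tilde u-u=O(s^2)$. Since $B_uF(z^*)=F(z^*)$, Taylor's formula and (4.1) give

$$\begin{aligned}F(\tilde u)-F(z^*)&=B_u\big(F(u)-F(z^*)\big)+O(s^4)\\&=\tfrac12B_u\big(F'(u)+F'(z^*)\big)(u-z^*)+O(\eta t^2+s^4).\end{aligned}\tag{4.11}$$

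We split $u-z^*$ as in (4.9). The matrix $B_u(F'(u)+F'(z^*))$ is $O(t)$ by (4.5), so the contribution of $h$ is $O(s^2t)$.

For the other part, note that $F'(u)P=O(s)$ and $B_uF'(z)=O(s)$. The latter estimate and the definition of $B_z$ give $B_u-B_uB_z=O(s)$. Therefore

$$B_uF'(u)P=B_uW'(u)P+O(s^2).$$

Combining this with (4.10), (4.11) and $t\ge s^2$, we obtain

$$\|F(\tilde u)-F(z^*)\|\lesssim\big(\|W'(u)P\|+\eta s\big)t.$$

Finally, for $x$ near $z^*$, setting the entries of $r(x)$ indexed by $I(z^*)$ to zero gives a point of some $K_\sigma$. Thus $v(\tilde u)\le\|Er(\tilde u)\|_1$, and (4.8) follows. $\square$

**Lemma 4.4.** *At every sufficiently late attempt with $s\le(\bar N+\frac12)\Delta$, Algorithm A records a candidate $\tilde u$ with*

$$\|\tilde u-z\|\le(1+o(1))s,\qquad\theta_c(\tilde u)-f^*\lesssim\eta^{1/(N+3)}s^2.\tag{4.12}$$

*Under (4.3), the factor $\eta^{1/(N+3)}$ may be replaced by $\eta^2$.*

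*Proof.* Write $t_j=t(u_j)$. Suppose that Step 3 is reached with $\|u_j-z^*\|\le3s$. Then $u_j'\in\mathcal A_0$, and $t(u_j')\lesssim t_j$ by (4.6). There is a constant $C_0\ge1$ such that

$$|\ell_j(z^\circ)|\le C_0\eta s\,t_j,\qquad\|\nabla\ell_j\|\le C_0\|\pi_j\|,\qquad\ell_j(u_j)\ge\|\pi_j\|^2/C_0.\tag{4.13}$$

The first inequality comes from (4.7) at $u_j$ and $u_j'$. The second comes from the Lipschitz continuity of $\nabla\phi$, and the third holds because $\alpha$ is no longer halved. The choice of $\phi$ also gives $\|W'(u_j)P\|\le\sqrt{q+1}\,\|\pi_j\|$.

Let $\zeta\in(0,1]$ be either $\eta^{1/(N+3)}$ or a fixed constant. Put

$$K=3C_0^2,\qquad\xi=(K/\zeta)^{N+2}\eta.$$

In both cases $\xi\to0$. Call an index $j$ *terminal* if $\|\pi_j\|\le\zeta t_j$ or $t_j\le\xi s$. We prove by induction that, up to the first terminal index, the algorithm records $\tilde u_j$ and

$$\mu_j:=\operatorname{dist}(z^\circ,\mathcal A_j)+\frac{\eta s}\zeta\le\Big(\frac K\zeta\Big)^j\frac{\eta s}\zeta.\tag{4.14}$$

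Inequality (4.14) holds for $j=0$. Suppose that it holds for some $j\le N$. Then $\mu_j\le\zeta\xi s/K$. Let $z_j$ be the projection of $z^\circ$ onto $\mathcal A_j$. We have

$$\|u_j-z\|\le\|z_j-z\|\le s+O(s^2)+\xi s=(1+o(1))s.\tag{4.15}$$

Hence Step 2 records $\tilde u_j$, and $\|u_j-z^*\|\le3s$.

If $j$ is not terminal, then $t_j<\|\pi_j\|/\zeta$ and $\mu_j<\|\pi_j\|/K$. By (4.13),

$$|\ell_j(z_j)|\le C_0\|\pi_j\|\mu_j\le\frac{\|\pi_j\|^2}{2C_0},\qquad\ell_j(u_j)-\ell_j(z_j)\ge\frac{\|\pi_j\|^2}{2C_0}>0.$$

So $\ell_j$ is not constant on $\mathcal A_j$, and the algorithm forms $\mathcal A_{j+1}$. Since $\|u_j-z_j\|\le t_j$, the zero of $\ell_j$ on the line through $z_j$ and $u_j$ lies within distance

$$C_0\|\pi_j\|\mu_j\cdot\frac{2C_0t_j}{\|\pi_j\|^2}\le\frac{2C_0^2}\zeta\,\mu_j$$

of $z_j$. Thus $\mu_{j+1}\le(K/\zeta)\mu_j$, which completes the induction. The dimension cannot drop $N+1$ times, so a terminal index $j\le N$ is reached.

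At this index, (4.15) and (4.8) give the first part of (4.12). Take $\zeta=\eta^{1/(N+3)}$, so that $\xi=K^{N+2}\zeta$. By (4.6), both terminal alternatives give $\|\pi_j\|\lesssim\zeta s$. The second part of (4.12) now follows from (4.8).

Under (4.3), take $\zeta$ constant instead. Suppose that the terminal index has $t_j>C_2\eta s$, where $C_2\ge(K/\zeta)^{N+2}$ is a large constant. Then $\|\pi_j\|\le\zeta t_j$. Since $\eta\ge s$, we also have $\|\tilde u_j-z^*\|\ge t_j-O(s^2)\ge t_j/2$. By (4.3) and (4.8),

$$\tfrac\gamma4t_j^2\le C\big(\zeta+C_2^{-1}\big)t_j^2,$$

with $C$ independent of $\zeta$ and $C_2$. This is false if we choose first $\zeta$ small and then $C_2$ large. Hence $t_j\lesssim\eta s$, and (4.6) and (4.8) give $\theta_c(\tilde u_j)-f^*\lesssim\eta^2s^2$. $\square$

Lemma 4.4 measures errors from $z^*$. When solutions are not isolated, the position of $z^*$ depends on steps that have yet to be taken. The rules for $\bar\Delta$, and the empty interval in Step 4 of Algorithm A, control this dependence.

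**Lemma 4.5.** *Either $z^k=z^*$ for all large $k$, or every sufficiently late iteration is a success.*

*Proof.* Suppose that there are infinitely many failures, so that $\nu\to\infty$. At a failure, Lemma 2.2 gives $S_k\le\sqrt{\delta_k}/3$. By (4.4), $s\lesssim\sqrt{\delta_k}$ along the failures, and hence $s=o(\Delta_k)$.

The candidate of Lemma 4.4 therefore lies within distance $\Delta_k$ of $z^k$ and takes part in the selection in Step 4 of Algorithm A. Consequently the output $u$ satisfies $\theta_c(u)-f^*\le o(\delta_k)$. By (4.4), (2.3) and Lemma 3.1,

$$\theta_c(u)\le\theta_c(z^k)-\delta_k+o(\delta_k),\qquad\delta(u)\le\theta_c(u)-\theta_c(b(u))\le\theta_c(u)-f^*\le o(\delta_k).$$

Thus (2.5) holds at every sufficiently late failure, a contradiction. So there are finitely many failures, and $\nu$ is eventually constant.

If $\delta_k=0$ at a late iteration, then $b(z^k)=z^k$ and the sequence is constant from then on. Otherwise attempts occur infinitely often, since $\delta_k\to0$ while $\bar\Delta>0$ is unchanged between attempts. After a late success, (2.5) gives $\Delta_{k+1}\le\Delta_k/(4\bar N)=\bar\Delta$. The next iteration is therefore again an attempt, and so a success. $\square$

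We can now prove the main result.

**Theorem 4.1.** *Suppose that H 2.1, H 3.1 and H 3.2 hold, and that an accumulation point $z^*$ satisfies H 4.1. Put $s_k=\|z^k-z^*\|$.*

(1) *If H 4.2 holds, then the whole sequence converges to the B-stationary point $z^*$, and there is $C$ such that, for all large $k$,*

$$s_{k+1}\le C\big(s_k+\omega(Cs_k)\big)^{1/(2N+6)}s_k.$$

*In particular, the convergence is Q-superlinear.*

(2) *If (4.3) holds, then so does H 4.2, and for all large $k$,*

$$s_{k+1}\le C\big(s_k+\omega(Cs_k)\big)s_k.$$

*In this case the convergence is Q-quadratic whenever $\omega(t)=O(t)$.*

*Here $\omega(0)=0$, so that finite convergence is included.*

*Proof.* By Proposition 4.1(3), H 4.2 holds in both cases. Lemma 4.1 and Theorem 3.1 give convergence and stationarity. By Lemma 4.5 we may assume that all late iterations are successes, with $\nu$ constant.

Let $i_k$ be the index chosen in Step 4 of Algorithm A. Lemma 2.2 gives

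$$s_k\le\big(i_k+\tfrac13\big)\Delta_k.\tag{4.16}$$

Since $i_k\le\bar N$ and $\Delta_k^2=\nu^2\delta_k$, it follows that $s_k^2\lesssim\varepsilon_k$.

By (4.16), Lemma 4.4 applies, and for large $k$ its candidate lies within distance $(i_k+1)\Delta_k$ of $z^k$. No candidate has its distance in $(i_k\Delta_k,(i_k+1)\Delta_k]$. This candidate therefore lies within distance $i_k\Delta_k$ and takes part in the selection. Hence

$$s_{k+1}^2\lesssim\varepsilon_{k+1}\lesssim\big(s_k+\omega(C_*s_k)\big)^{1/(N+3)}s_k^2.$$

Under (4.3), the exponent $1/(N+3)$ is replaced by $2$. Taking square roots completes the proof. $\square$

**Remark 4.1.** Consider a limit point satisfying the hypotheses of [2, Theorem 4.2]. The data are $C^2$, so our H 4.1 holds. Nondegeneracy and the independence assumption of [2] give MPCC-LICQ, and hence (2.1). Second-order sufficiency for the auxiliary problem of [2] gives quadratic growth of $f$ on $X_0$. By Proposition 4.1, the point satisfies (4.3) and H 4.2.

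The global hypotheses differ in one respect. In [2], infeasible limits are excluded by assuming linear independence on the whole auxiliary feasible set. Here they appear as case (1) of Theorem 3.2.

Finally, H 4.1 cannot simply be omitted, whichever deterministic method is used. The proof is a resisting-oracle construction in the manner of [28].

**Proposition 4.2.** *Let $N=1$ and $p=m=0$. Consider a deterministic method that chooses points $x_1,x_2,\dots$, each using only the germs of $f$ at the earlier points. There is a strongly convex $f$ with Lipschitz derivative whose minimizer $z^*$ satisfies $|x_k-z^*|\ge\frac12\beta^k$ for all $k$, where $\beta>0$ is an absolute constant.*

*Proof.* Fix a smooth $\psi$ supported in $(-1,1)$, with $\int\psi=0$ and $|\psi'|\le\frac12$, that equals a constant $a\in(0,\frac14]$ on $[-\frac12,\frac12]$. Put $\beta=a/2$. We construct smooth functions $f_k$ and nested intervals $J_k=[y_k-\beta^k,y_k+\beta^k]$ such that $f_k'(x)=x-y_k$ on $J_k$ and $x_1,\dots,x_k\notin J_k$.

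Start with $f_0(x)=x^2/2$ and $y_0=0$. Let $x_{k+1}$ be the next point that the method chooses for $f_k$, and set

$$f_{k+1}(x)=f_k(x)\pm\beta^k\int_{-\infty}^x\psi\Big(\frac{y-y_k}{\beta^k}\Big)dy,\qquad y_{k+1}=y_k\mp a\beta^k.$$

The two possible intervals $J_{k+1}$ are disjoint and lie in the middle half of $J_k$. Choose the sign for which $x_{k+1}\notin J_{k+1}$.

The function changes only inside $J_k$, so all earlier information remains valid. Since $f_k''=1$ there, we keep $\frac12\le f_{k+1}''\le\frac32$. The functions and their first derivatives converge uniformly. The limit $f$ is strongly convex, has a Lipschitz derivative, and is minimized at $z^*=\lim y_k$. This point lies in the middle half of every $J_k$, while $x_k\notin J_k$. $\square$

The function just constructed satisfies H 2.1, H 4.2 and (4.3). Counting the iterates among the points $x_k$, we see that these conditions alone do not permit a guaranteed superlinear rate with boundedly many evaluations per iteration.

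## 5. Conclusion

For bounded runs with a bounded penalty parameter, Algorithm B has only B-stationary accumulation points. It converges Q-superlinearly as soon as one of them satisfies the trapezoidal condition H 4.1 and the Polyak–Łojasiewicz inequality H 4.2. These two conditions take the place of twice continuous differentiability, nondegeneracy, linear independence, second-order sufficiency, strict complementarity and the matrix assumptions of [2]. Under quadratic growth and with Lipschitz Hessians, the rate is that of Newton's method, although no Hessian is evaluated.

The results are asymptotic. Each iteration solves only convex quadratic programs and linear algebra problems, but leaving a point that is not B-stationary may require a full pass through the $2^m$ branches. We do not claim that the exponent $1/(2N+6)$ is optimal, and we have not tested the method numerically.
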